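# Average computation time of the scale estimators $S_n$ and $Q_n$: when can sorting be avoided?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for the robust scale estimator $S_n$ which sorts the data only where needed. It is exact for every sample, and on gaussian samples its expected time is $O(n)$, or $O(\log n)$ if the sample is already sorted. On unsorted samples from any bounded density that stays away from zero on a specified central interval, its expected time is of optimal order among exact algorithms based on linear comparisons. We determine this order, which is $n\log n$ at the uniform distribution. In the same setting $Q_n$ always requires time of order $n\log n$.

## 1. INTRODUCTION

The median absolute deviation requires only two selections, so it can be found in $O(n)$ time without sorting (Blum et al. 1973). Its more efficient competitors $S_n$ and $Q_n$ (Rousseeuw and Croux 1993) are usually computed by the $O(n\log n)$ algorithms of Croux and Rousseeuw (1992), both of which begin by sorting. In the timings reported there, $Q_n$ took about twice as long as $S_n$.

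The work that remains after sorting can be reduced to $O(n)$. For $Q_n$ one uses selection in a sorted matrix (Frederickson and Johnson 1984, Mirzaian and Arjomandi 1985). This also gives the $O(n)$ moving window update of Cafaro et al. (2021); see Nunkesser (2026) for recent work on such updates. For $S_n$ one can slide a window of nearest neighbors along the data, as in the smoother of Cleveland (1979). All these methods keep the sample sorted, and those for $S_n$ evaluate all $n$ inner medians. We ask whether this is necessary when the data are a random sample. This question does not seem to have been studied.

For $S_n$ the answer depends on the distribution. Let $H(x)$ be the median distance from $x$ to a random observation, and let $s$ be the median of $H(X)$. Under condition (A) below, the best expected time attainable with linear comparisons has the order

$$n\left(1+E\min\left\{\log n,\ \log^+\frac{s}{|H(X)-s|}\right\}\right).$$

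A single algorithm attains it without knowing the distribution. The order is $n$ at the gaussian and $n\log n$ at the uniform, and intermediate orders occur. From a sorted gaussian sample the same algorithm obtains the exact $S_n$ in $O(\log n)$ expected time, which is again optimal for linear comparisons. In contrast, under (A) the estimator $Q_n$ needs on average order $n\log n$ linear comparisons, and a fixed fraction of a sorted sample must be read.

The algorithm combines the halving of Frederickson and Johnson (1984) with the deferred sorting of Karp, Motwani and Raghavan (1988). Its elimination step resembles the method of Gu and Rey (2024), who approximate a quantile of a Lipschitz function under a known distribution. Optimality at each distribution is in the spirit of Afshani, Barbay and Chan (2017). The lower bound for $S_n$ comes from comparing conditional expectations of the sample with rounded versions of it.

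## 2. THE ESTIMATOR $S_n$

**Definition and assumptions:** Put $h=[n/2]+1$ and $m=n-h+1=[(n+1)/2]$. For real $x$, let $a(x)$ be the $h$-th smallest of $|x-x_1|,\dots,|x-x_n|$. Leaving out the consistency and correction factors,

$$S_n=\{a(x_i);\ i=1,\dots,n\}_{(m)}. \tag{1}$$

The order statistics are denoted by $y_1\le\dots\le y_n$, with $y_0=-\infty$ and $y_{n+1}=+\infty$.

Expected times refer to independent observations from a distribution $F$ with density $f$ and median $\mu$. With $X\sim F$, define

$$H(x)=\min\{r;\ P(|X-x|\le r)\ge\tfrac12\},\qquad s=\min\{r;\ P(H(X)\le r)\ge\tfrac12\},$$

and put $\Delta(x)=|H(x)-s|$. Both $a$ and $H$ are Lipschitz with constant 1. We use two conditions.

**(A)** The density $f$ is bounded. It is bounded away from zero on an open interval $W$ which contains $[\mu-s,\mu+s]$ and leaves probability less than $1/4$ on either side.

**(B)** Whenever $H(x)=s$, the density is continuous at $x-s$ and at $x+s$, and $f(x-s)\ne f(x+s)$.

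Both hold if $f$ is positive, continuous and strictly unimodal on the real line. Indeed, if $f(x-s)=f(x+s)$ for such a density, then $[x-s,x+s]$ is the unique most probable interval of its length. Thus $H(x)=s$ would force $H>s$ elsewhere, contradicting the definition of $s$. The uniform distribution satisfies (A) but not (B), and has $H=s$ everywhere between its quartiles.

Logarithms have base 2. The letters $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line. In probabilistic statements $n$ is assumed large. We put

$$\Lambda_n=1+E\min\{\log n,\ \log^+(s/\Delta(X))\}.$$

For any fixed $K,\gamma>0$ we have

$$\Lambda_n\asymp 1+\sum_{1\le\ell\le\gamma\log n}P(\Delta(X)\le K2^{-\ell}), \tag{2}$$

even if the sum is restricted to odd $\ell$ above a fixed bound. This is clear for the full sum with $K=s$ and $\gamma=1$. The other cases follow because the terms are nonincreasing and at most 1.

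**Lemma 1.** *Assume (A). Then $H(x)\ge|x-\mu|$, and there is a $t_0>0$ such that for all $x$ and all $0\le t\le t_0$,*

$$P(|X-x|\le H(x)+t)\ge\tfrac12+ct,\qquad P(|X-x|\le H(x)-t)\le\tfrac12-ct. \tag{3}$$

*There is also an event $G$ of probability $1-O(n^{-2})$ on which the observations are distinct, the number $N(I)$ of observations in any interval $I$ satisfies*

$$|N(I)-nF(I)|\le C\left(\sqrt{nF(I)\log n}+\log n\right), \tag{4}$$

*and*

$$\sup_x|a(x)-H(x)|\le n^{-1/3},\qquad |S_n-s|\le n^{-1/3}. \tag{5}$$

*Proof.* The interval $[x-H(x),x+H(x)]$ has probability $1/2$. It therefore contains $\mu$, and one of its endpoints lies between the quartiles, which is a compact part of $W$. Moreover $\inf H>0$ because $f$ is bounded. This gives the first two claims.

For (4), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$. Any other interval can be approximated by these from inside and outside with an error of at most $2/n$ in probability. From (3) and (4) we obtain $\sup|a-H|=O(\sqrt{\log n/n})$.

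For small $t$ the set $\{s<H<s+t\}$ lies in $W$, and by the Lipschitz property its length is at least $t$. The same holds for $\{s-t<H<s\}$, unless $H\ge s-t$ everywhere. In either case

$$P(H(X)\le s+t)\ge\tfrac12+ct,\qquad P(H(X)<s-t)\le\tfrac12-ct.$$

Take $t=n^{-1/3}/2$. By Hoeffding's inequality, the $m$-th smallest $H(x_i)$ is within $t$ of $s$ with probability $1-O(n^{-2})$. This yields (5). $\square$

We will often use the following consequence of (4). On $G$, for every $u\ge\log n$,

$$N(I)\le Cu\ \text{ if } |I|\le u/n,\qquad N(I)>u\ \text{ if } I\subset W \text{ and } |I|\ge Cu/n. \tag{6}$$

**An efficient algorithm:** The idea is to bound the inner medians of a whole block of ranks at once. Let $J(x)$ be the smallest $j\in\{1,\dots,m\}$ for which $x-y_j\le y_{j+h}-x$. The function $J$ is nondecreasing, and a single comparison decides whether $J(x)\le j$. For $J=J(x)$ the points $y_J,\dots,y_{J+h-1}$ are $h$ nearest neighbors of $x$, and

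$$a(x)=\max(x-y_J,\ y_{J+h-1}-x)\le\min(x-y_{J-1},\ y_{J+h}-x).$$

In the round with step size $d$, a *block* consists of at most $d$ consecutive ranks $i,\dots,i'$ together with two integers $j,j'$ satisfying

$$j\le J(y_i)<j+d,\qquad j'-d<J(y_{i'})\le j'. \tag{7}$$

All inner medians of the block then lie between

$$L=\max(y_i-y_{j'},\ y_{j+h-1}-y_{i'})\quad\text{and}\quad U=\min(y_{i'}-y_{j-1},\ y_{j'+h}-y_i).$$

Note that

$$U-L\le y_{i'}-y_i+\min(y_{j'}-y_{j-1},\ y_{j'+h}-y_{j+h-1}). \tag{8}$$

We start with $k=m$ and the single block $(i,i',j,j')=(1,n,1,m)$. The initial $d$ is the smallest power of 2 with $d\ge n$. As long as $d>1$ we carry out the following round.

1. Halve $d$. Cut each block with more than $d$ ranks after its $d$-th rank. Both parts inherit $j$ and $j'$.
2. In each block, add $d$ to $j$ as long as $J(y_i)\ge j+d$, and subtract $d$ from $j'$ as long as $J(y_{i'})\le j'-d$. This restores (7). Tests whose outcome follows from $j\le J\le j'$ do not consult the data.
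3. Assign to each remaining rank the $L$ and $U$ of its block. Find the $k$-th smallest $L$ and the $k$-th smallest $U$, and call them $L^*$ and $U^*$.
4. Discard the blocks with $L>U^*$. Also discard those with $U<L^*$, and subtract the number of ranks in the latter blocks from $k$.

The output is the last $L^*$. Step 3 consists of two weighted selections, which take time linear in the number of blocks (as in the weighted median routine of Croux and Rousseeuw 1992).

If the data are not sorted, order statistics are produced on request. We divide the ranks recursively into halves, whose lengths are powers of 2 apart from truncation at $n$. When $y_t$ is requested, the segments that contain $t$ and have not yet been split are split by linear time selection, from the largest down. One flag per segment records this. Apart from the splitting, a request takes constant time.

To measure the work, let $w_d$ be the sum of $d+J(y_{i'})-J(y_i)$ over the blocks that survive the round with step size $d$. For the initial $d$ the sum consists of the starting block.

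**Proposition 1.** *For every sample with $n\ge2$ the algorithm returns $S_n$, using $O(n)$ storage. Its time is $O(\sum_d w_d/d)$ for sorted data and $O(\sum_d w_d)$ for unsorted data. In the worst case these bounds are $O(n)$ and $O(n\log n)$.*

*Proof.* Suppose that $S_n$ is the $k$-th smallest inner median among the remaining ranks, as it is at the start. Then $L^*\le S_n\le U^*$, so step 4 preserves this property. For $d=1$ we have $i=i'$ and $j=j'=J(y_i)$. Hence $L=a(y_i)$ and $L^*=S_n$.

The initial $w_d$ lies between $n$ and $3n$, and $w_d\le w_{2d}$ because $J$ is nondecreasing. By (7), the round with step size $d$ takes $O(w_{2d}/d)$ operations and requests. This settles the storage and the sorted case.

For unsorted data we count the segments of length $d$ that get split. The rounds up to and including step size $d$ make $O(\sum_{d'>d}w_{d'}/d')$ requests. Later requests lie in the ranges $[i,i']$, $[j-1,j']$ and $[j+h-1,j'+h]$ of the blocks that survive step size $d$. These ranges meet $O(w_d/d)$ segments of length $d$. The total splitting time is therefore at most a constant times

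$$\sum_d d\sum_{d'\ge d}\frac{w_{d'}}{d'}\le2\sum_{d'}w_{d'}.\qquad\square$$

**Expected time:** Let $\nu(t)$ be the number of $i$ with $|a(x_i)-S_n|\le t$.

**Lemma 2.** *Assume (A). There is a $c_0>0$ such that on $G$, for $\log n\le d\le c_0n$,*

$$w_d\le C\big(d+\nu(Cd/n)\big).$$

*Proof.* Fix $\eta>0$ with $[\mu-s-3\eta,\mu+s+3\eta]\subset W$. Call a block in step 3 *central* if one of its observations lies within $s+2\eta$ of $\mu$.

For a central block, (6) gives $y_{i'}-y_i\le Cd/n$ when $c_0$ is small. If $J(y_i)\le t<J(y_{i'})$, then $2y_i\le y_t+y_{t+h}<2y_{i'}$. Both terms of this sum increase with $t$, so these $y_t$ lie in an interval of length $2(y_{i'}-y_i)$. By (6) and (7) it follows that $j'-j=O(d)$.

One of the ranks $j$ and $j+h-1$ lies between $n/4$ and $3n/4$. For small $c_0$, all order statistics within $O(d)$ ranks of it belong to $W$. Therefore (6) and (8) give $U-L\le C_1d/n$ for a constant $C_1$.

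A block that is not central lies entirely on one side of the central zone. Since $y_m$ and $y_h$ are within $\eta$ of $\mu$, it has

$$L\ge\max(y_i-y_m,\ y_h-y_{i'})>s+\eta.$$

For small $c_0$ this exceeds $S_n+C_1d/n$.

Thus every remaining rank with inner median at most $S_n$ has $U\le S_n+C_1d/n$. Every one with inner median at least $S_n$ has $L\ge S_n-C_1d/n$. Hence $L^*$ and $U^*$ are within $C_1d/n$ of $S_n$. Only central blocks survive, and all their inner medians are within $2C_1d/n$ of $S_n$. Each contributes $O(d)$ to $w_d$, and all blocks but at most one contain exactly $d$ ranks. $\square$

**Proposition 2.** *Under (A) the expected time on unsorted data is $O(n\Lambda_n)$. Under (A) and (B) it is $O(n)$, and the expected time on sorted data is $O(\log n)$.*

*Proof.* By Proposition 1, the complement of $G$ contributes $o(1)$, and the rounds with $d>c_0n$ contribute $O(n)$ to $\sum w_d$. For $n^{2/3}\le d\le c_0n$, Lemma 2 and (5) give

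$$E[w_d\mathbf 1_G]\le Cd+Cn\,P(\Delta(X)\le Cd/n).$$

By (2) these terms sum to $O(n\Lambda_n)$. There are $\frac13\log n-O(1)$ such rounds. The at most $\frac23\log n+1$ later rounds do not have larger $w_d$, so they add only a constant factor.

Now assume (B). We claim that on $G$,

$$\nu(t)\le C(nt+\log n)\qquad\text{for all } t\ge0. \tag{9}$$

It suffices to treat small $t$. For each root $\xi$ of $H=s$ there are $\gamma>0$ and $\alpha<\beta$ such that $f\le\alpha$ within $2\gamma$ of one of the points $\xi\pm s$, and $f\ge\beta$ within $2\gamma$ of the other. The roots form a compact set, so finitely many intervals $(\xi-\gamma,\xi+\gamma)$ cover them. Outside these intervals $\Delta$ is bounded away from zero. By (5), every $x$ with $|a(x)-S_n|\le t$ lies in one of them.

Take two such points $x<x'$ in the same interval, and put $u=x'-x$. Each of $[x-a(x),x+a(x)]$ and $[x'-a(x'),x'+a(x')]$ contains $h$ or $h+1$ observations. Hence the numbers of observations in

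$$[x-a(x),\ x'-a(x'))\quad\text{and}\quad(x+a(x),\ x'+a(x')]$$

differ by at most 1. These two intervals have lengths within $2t$ of $u$, and lie within $2\gamma$ of $\xi-s$ and $\xi+s$ respectively. From (4),

$$\beta(u-2t)-\alpha(u+2t)\le C\left(\sqrt{(u+2t)\frac{\log n}{n}}+\frac{\log n}{n}\right).$$

Thus $u\le C(t+(\log n)/n)$, and (6) gives (9).

By Lemma 2 and $w_d\le 3n$, we now have $w_d=O(d)$ for all $d\ge\log n$. By monotonicity, $w_d=O(\log n)$ for smaller $d$. Therefore $\sum w_d=O(n)$ and $\sum w_d/d=O(\log n)$ on $G$. $\square$

**A lower bound:** By a *linear algorithm* we mean a finite decision tree that tests the signs of affine functions of the data. Each leaf returns an affine function of the data, which must equal the estimator for every sample reaching that leaf. Our algorithm and those of Croux and Rousseeuw (1992) are of this type. The tree may be designed for the given $n$ and $F$. Randomized algorithms that never err are covered by fixing their random choices.

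Let $T$ be the number of tests. Since $F$ has a density, a test has at most two outcomes of positive probability. The entropy of the leaf is therefore at most $ET$.

**Proposition 3.** *Under (A), every linear algorithm for $S_n$ on unsorted data has $ET\ge cn\Lambda_n$. Hence the optimal expected time of such algorithms has order $n\Lambda_n$. It is of order $n$ if and only if*

$$E\log^+\frac{s}{|H(X)-s|}<\infty,$$

*and of order $n\log n$ if and only if $P(H(X)=s)>0$.*

The idea is that $S_n$ commutes with averaging inside a leaf. If the algorithm has learned little about the data at some resolution, averaging nearly rounds them to a grid. But $S_n$ of rounded data is a multiple of the grid size, and we choose grids for which $s$ is not.

*Proof.* **Step 1: a linear bound.** Suppose a sample $\mathbf x$ reaches its leaf after $T$ tests. The directions $\mathbf v$ that leave all tested functions unchanged form a subspace of dimension at least $n-T$. On this subspace some $n-T$ coordinates can be chosen freely. So it contains a $\mathbf v$ in which at most $T+1$ coordinates coincide.

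On the line $\mathbf x+t\mathbf v$ the estimator is affine and nonnegative, hence constant. By continuity and scale equivariance, $S_n(\mathbf v)=\lim_{t\to\infty}S_n(\mathbf x+t\mathbf v)/t=0$. This requires $h$ equal coordinates, so $T\ge h-1=[n/2]$.

**Step 2: averaging.** Divide $V=[\mu-3s,\mu+3s)$ into $2^\ell$ *cells of level $\ell$*, each of length $\delta_\ell=6s2^{-\ell}$. Let $\rho_\ell(x)$ be the midpoint of the cell of $x$, and put $\rho_\ell(x)=x$ outside $V$. Let $\mathcal F_\ell$ be the $\sigma$-field generated by

- the leaf and the event $G$,
- the indices and values of the observations outside $V$,
- the cells of level $\ell$ of the other observations.

Define the artificial sample $\mathbf z=E[\mathbf x\mid\mathcal F_\ell]$. Each $z_j$ lies in the closed cell of $x_j$, or equals $x_j$ if $x_j\notin V$.

The samples reaching a leaf form a convex set, and $S_n$ is affine on its closure. Therefore $S_n(\mathbf z)=E[S_n(\mathbf x)\mid\mathcal F_\ell]$. By (5),

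$$|S_n(\mathbf z)-s|\le n^{-1/3}\quad\text{on } G. \tag{10}$$

Call observation $j$ *displaced* if $|z_j-\rho_\ell(x_j)|>\delta_\ell/8$, and let $D_\ell$ be the number of displaced observations. We show that

$$\sum_\ell ED_\ell\le C(n+ET). \tag{11}$$

For $x_j\in V$, let $\varepsilon_{j\ell}=\pm1$ according as $x_j$ lies in the right or left half of its cell of level $\ell-1$. Put $\varepsilon_{j\ell}=0$ otherwise, and let $b_{j\ell}=E[\varepsilon_{j\ell}\mid\mathcal F_{\ell-1}]$. Let $n_V$ be the number of observations in $V$.

Given the indices and values of the observations outside $V$, those inside are independent with a bounded density. Each value of the array $(\varepsilon_{j\ell})_{j\le n,\,\ell\le M}$ then has probability at most $(C2^{-M})^{n_V}$. Conditioning also on the leaf and on $G$ lowers the entropy by at most $ET+1$. So the conditional entropy of the array given $\mathcal F_0$ is at least

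$$M\,En_V-Cn-ET-1.$$

On the other hand, a random sign with mean $b$ has entropy at most $1-b^2/2$. By the chain rule over $\ell$ and subadditivity over $j$, the same conditional entropy is at most

$$M\,En_V-\tfrac12\sum_j\sum_{\ell\le M}Eb_{j\ell}^2.$$

Letting $M\to\infty$ gives $\sum_{j,\ell}Eb_{j\ell}^2\le C(n+ET)$.

Since $x_j-\rho_\ell(x_j)=\delta_\ell\sum_{t\ge1}2^{-t-1}\varepsilon_{j,\ell+t}$, Jensen's inequality yields

$$E\big(z_j-\rho_\ell(x_j)\big)^2\le\frac{\delta_\ell^2}{4}\sum_{t\ge1}2^{-t}Eb_{j,\ell+t}^2.$$

Markov's inequality now gives $\sum_\ell ED_\ell\le16\sum_{j,\ell}Eb_{j\ell}^2$, which proves (11).

**Step 3: rounding.** Let $\ell_0\le\ell\le\frac14\log n$, where $\ell_0$ is a large constant, and write $\delta=\delta_\ell$. Note that $\delta\ge6sn^{-1/4}$. We work on $G$ and denote the inner medians of $\mathbf z$ by $\tilde a_1,\dots,\tilde a_n$.

If $\ell$ is odd, then $s=(r+\frac13)\delta$ for an integer $r$. Consider an index $i$ with $H(\rho_\ell(x_i))\le s+\delta/12$. The $2r+1$ cells centered at $\rho_\ell(x_i)$ lie in $V$ and form an interval of radius $s+\delta/6$. By (3) and (4) they contain at least $h+c_1n\delta$ observations, for a constant $c_1>0$.

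Suppose that $i$ is not displaced, and that the two end cells together contain at most $c_1n\delta$ displaced observations. Then at least $h$ of the $z_j$ lie within $(r+\frac14)\delta=s-\delta/12$ of $z_i$. By (10), $\tilde a_i<S_n(\mathbf z)$.

The condition on the end cells fails for at most $2D_\ell/(c_1n\delta)$ positions of the middle cell. Each cell contains at most $Cn\delta$ observations, so in all at most $CD_\ell$ indices $i$ are excluded. At most $m-1\le n/2$ inner medians of $\mathbf z$ are below $S_n(\mathbf z)$. Taking expectations, we obtain

$$P\big(H(\rho_\ell(X))\le s+\delta_\ell/12\big)\le\tfrac12+C\,ED_\ell/n+O(n^{-2})\qquad(\ell\text{ odd}). \tag{12}$$

If $\ell$ is even, then $s=(r+\frac23)\delta$. Consider an index $i$ with $H(\rho_\ell(x_i))\ge s-\delta/12$. If $H(x_i)>s+4\delta$, then $\tilde a_i\ge a(x_i)-2\delta>S_n(\mathbf z)$ by (5) and (10).

Otherwise the $2r+3$ cells centered at $\rho_\ell(x_i)$ lie in $V$. The middle $2r+1$ of them form an interval of radius $s-\delta/6$, which contains at most $h-1-c_1n\delta$ observations. Suppose again that $i$ is not displaced, and that the two end cells together contain at most $c_1n\delta$ displaced observations. Then fewer than $h$ of the $z_j$ are closer to $z_i$ than $(r+\frac34)\delta=s+\delta/12$. Hence $\tilde a_i>S_n(\mathbf z)$.

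As before, at most $CD_\ell$ indices are excluded. At most $n-m\le n/2$ inner medians exceed $S_n(\mathbf z)$, so

$$P\big(H(\rho_\ell(X))\ge s-\delta_\ell/12\big)\le\tfrac12+C\,ED_\ell/n+O(n^{-2})\qquad(\ell\text{ even}). \tag{13}$$

**Step 4: summing over levels.** Let $\ell$ be odd and $\delta=\delta_\ell$. Let $A_1$ be the event in (12), and $A_2$ the event in (13) at level $\ell+1$. Call a cell of level $\ell$ *mixed* if $\Delta=\delta/24$ somewhere in its closure. Let $p_\ell$ be the total probability of the mixed cells.

In a cell that is not mixed, continuity leaves three possibilities:

- $\Delta<\delta/24$ throughout, and then both $A_1$ and $A_2$ hold;
- $H<s-\delta/24$ throughout, and then $A_1$ holds;
- $H>s+\delta/24$ throughout, and then $A_2$ holds.

Outside $V$ we have $H\ge3s$, so $A_2$ holds there too. Consequently

$$\begin{aligned}P(\Delta(X)\le\delta_\ell/24)&\le P(A_1)+P(A_2)-1+2p_\ell\\&\le C\,E(D_\ell+D_{\ell+1})/n+2p_\ell+O(n^{-2}).\end{aligned} \tag{14}$$

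A mixed cell lies in $W$. By the Lipschitz property it contains an interval of length $\delta/48$ on which $\delta/48\le\Delta\le\delta/16$. Thus

$$p_\ell\le C\,P(\delta_\ell/48\le\Delta(X)\le\delta_\ell/16).$$

These events are disjoint for different odd $\ell$, so $\sum p_\ell\le C$.

Now sum (14) over the odd $\ell$ with $\ell_0\le\ell\le\frac14\log n-1$. By (2) and (11) we find $\Lambda_n\le C(1+ET/n)$. Together with Step 1 this gives $ET\ge cn\Lambda_n$.

Finally, $\Lambda_n$ increases to $1+E\log^+(s/\Delta(X))$, and $\Lambda_n/\log n\to P(\Delta(X)=0)$ by dominated convergence. This proves the two criteria. $\square$

The logarithmic time for sorted data cannot be improved either.

**Proposition 4.** *If (A) holds and $f>0$ everywhere, then every linear algorithm for $S_n$ on sorted data has $ET\ge c\log n$.*

*Proof.* A leaf of positive probability returns one fixed difference $y_p-y_q$ with $p>q$, because its affine function agrees with some difference on a set of positive measure. Almost surely all distances are distinct, so at this leaf $S_n$ equals $a(y_p)$ or $a(y_q)$.

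In the first case exactly $t=h-(p-q+1)$ observations fall in $(y_p,2y_p-y_q]$. On $G$ we have $|y_p-\mu|\le s+o(1)$ and $y_p-y_q=s+o(1)$. By (4) and the positivity of $f$, this case can only occur on $G$ if $t\ge cn$ and $n-p-t\ge cn$.

Given $y_p$ and $y_q$, the count in question is binomial with $n-p$ trials. By Stirling's formula it equals such a $t$ with probability $O(n^{-1/2})$, whatever the success probability. The second case is symmetric.

Each leaf therefore meets $G$ with probability $O(n^{-1/2})$. At most $n^{1/3}$ leaves of positive probability have depth at most $\frac13\log n$, so $P(T\le\frac13\log n)\to0$. $\square$

**Remark:** Orders strictly between $n$ and $n\log n$ do occur. Let $\varphi(u)=\eta\exp(-1/(u(1-u)))$ on $(0,1)$ and zero elsewhere, with $\eta>0$ so small that $|\varphi'|\le1/8$. Take the symmetric distribution on $[-2,2]$ with

$$F(x)=\tfrac12+\tfrac x4+\varphi(x-1)\qquad\text{for } 0\le x\le2.$$

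For $|x|\le1$ the interval $[x-1,x+1]$ has probability $\frac12+\varphi(|x|)$, so $1-H(x)\asymp\varphi(|x|)$. For $|x|>1$ we have $H(x)\ge|x|$. Hence $s=1$, condition (A) holds, and

$$\Lambda_n\asymp\int_0^1\min(\log n,1/u)\,du\asymp\log\log n.$$

## 3. THE ESTIMATOR $Q_n$

Again leaving out constant factors,

$$Q_n=\{|x_i-x_j|;\ i<j\}_{(k)}\qquad\text{with } k=\binom h2.$$

With this normalization $Q_n\le S_n$. To see this, choose $h-1\le m$ observations whose inner median is at most $S_n$. Each has at least $h-1$ other observations within distance $S_n$. This accounts for at least $(h-1)^2-\binom{h-1}2=\binom h2$ different pairs. In particular, $Q_n\le s+n^{-1/3}$ on $G$.

**Computation of $Q_n$:** Worst case lower bounds for selection among pairwise sums are due to Johnson and Kashdan (1978). The next result concerns typical samples. Its proof starts from the familiar principle that selecting an element also determines which elements are smaller (see Fussenegger and Gabow 1979).

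**Proposition 5.** *Assume (A).*

*(a) Every linear algorithm for $Q_n$ on unsorted data has $ET\ge cn\log n$. If $f$ is positive and continuous on the real line, then $ET\ge(1-o(1))\,n\log n$.*

*(b) Every exact algorithm for $Q_n$ on sorted data, linear or not, reads on average at least $cn$ observations.*

*Proof.* (a) The samples reaching a leaf of positive probability form an open convex set $K$. On this set $Q_n=x_p-x_q>0$ for a fixed pair $(p,q)$.

Consider the hyperplanes $x_i-x_j=x_p-x_q$ for the other ordered pairs with $i\ne j$. They are all different, because the coefficient vectors of the forms $x_i-x_j$ lie on a sphere, so no three are collinear. If one of these hyperplanes met $K$, we could cross it inside $K$ without meeting another. This would change the number of distances exceeding $Q_n$ by one. But off the hyperplanes this number equals $\binom n2-k$. Hence none of them meets $K$, and the leaf determines all the numbers

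$$R_i=\#\{j;\ x_j<x_i-Q_n\}.$$

Given the order statistics, $(R_1,\dots,R_n)$ is a uniformly random arrangement of a fixed multiset. Let $n_i=\#\{j;\ R_j=R_i\}$. The number of arrangements is at least $n!/\prod_i n_i$, so

$$ET\ge E\sum_i\log(n/n_i)-n\log e. \tag{15}$$

Suppose that $G$ occurs and $x_i\in[\mu,\mu+s]$. Then $x_i-Q_n$ lies in a fixed compact part of $W$. By (6) there are observations within $C(\log n)/n$ on both sides of it. Thus $R_j=R_i$ implies $|x_j-x_i|\le C(\log n)/n$, and $n_i\le C\log n$. There are at least $cn$ such indices, and all terms of the sum in (15) are nonnegative. This proves the first claim.

If $f$ is positive and continuous, then $W$ may be taken arbitrarily large. The same argument then applies with $[\mu,\mu+s]$ replaced by a bounded interval of probability arbitrarily close to 1.

(b) Write $Q_n=y_p-y_q$. Almost surely all distances are distinct, and so are the $2n$ points $y_j\pm Q_n$. Suppose that $t\notin\{1,n,p,q\}$ and that $(y_{t-1},y_t)$ contains a point $y_j+Q_n$, so that $j<t$. Move $y_t$ to the left until it has just passed the first of the points $y_j\pm Q_n$ with $j\ne t$. The sample stays sorted, and the rank of $y_p-y_q$ among the distances changes by one. So $Q_n$ changes, and the algorithm must have read $y_t$.

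It remains to count such spacings. Put $I_u=[\mu+u/n,\ \mu+(u+1)/n)$. For an integer $v$ with $0\le v\le ns+n^{2/3}$, let $M_v$ count the multiples $u$ of 3 in $[0,ns]$ for which both $I_{u-v}$ and $I_{u+2}$ contain an observation. These intervals lie in $W$, so $EM_v\ge cn$. Changing one observation changes $M_v$ by at most 2. By the bounded differences inequality (McDiarmid 1989), with probability tending to 1 we have $M_v\ge cn/2$ for all these $v$.

On $G$ we may take $v=[nQ_n]$. Each $u$ counted by $M_v$ gives a point $y_j+Q_n$ in $I_u\cup I_{u+1}$, followed by an observation in $I_{u+2}$. Apart from at most one which equals $y_p$, these points lie in different spacings. Hence at least $M_v-4$ observations must be read. $\square$

Both bounds are attained. An entry of given rank in an $n\times n$ matrix with sorted rows and columns can be found in $O(n)$ time (Frederickson and Johnson 1984, Mirzaian and Arjomandi 1985). Together with mergesort this computes $Q_n$ with $n\log n+O(n)$ comparisons. At the gaussian, sorting first is therefore optimal among linear algorithms even in the leading constant.

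## 4. COMPUTATION TIMES

Table 1 collects the results. These are asymptotic orders with constants that depend on $F$; no implementation has been timed.

*Table 1: Order of the optimal expected time of linear algorithms. Entries written with $O(\cdot)$ are upper bounds only.*

| distribution | $S_n$, unsorted | $S_n$, sorted | $Q_n$, unsorted | $Q_n$, sorted |
|---|---|---|---|---|
| gaussian, logistic, Laplace, Student | $n$ | $\log n$ | $n\log n$ | $n$ |
| example in Section 2 | $n\log\log n$ | $O(n)$ | $n\log n$ | $n$ |
| uniform | $n\log n$ | $O(n)$ | $n\log n$ | $n$ |

On gaussian samples, $S_n$ has the same order of cost as the median absolute deviation. For the best linear algorithms the ratio time$(Q_n)$/time$(S_n)$ grows like $\log n$, and like $n/\log n$ when the sample is already sorted.

The result for sorted data also applies to moving windows. If the window is kept in a balanced search tree, any order statistic is available in $O(\log n)$ time. For independent observations satisfying (A) and (B), Proposition 2 then gives the exact $S_n$ of each new window in $O(\log^2n)$ expected time.

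Two limitations should be noted. Like the classical bound for sorting, Propositions 3, 4 and 5(a) do not cover methods that turn data values into memory addresses, such as bucket sort. Also, we have not determined the optimal order for $S_n$ on sorted data when (B) fails.
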